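# A Short Analysis of the SPA for Bipartite Factor Graphs with Homogeneous Real Stable Local Functions and a Positive Fixed Point

Claude

*Autonomous unpublished manuscript*

#### Abstract

Huang and Vontobel studied the sum-product algorithm (SPA) on bipartite factor graphs whose local functions are given by multi-affine homogeneous real stable polynomials. Their main result states that if there is a fixed point with positive messages, then it yields the Bethe partition function and the SPA converges to it exponentially fast.

We give a short analysis under the same hypothesis. After division by the fixed-point messages, an SPA iteration lies between a weighted harmonic mean and a weighted arithmetic mean, with weights given by one constant stochastic matrix. Convergence thus reduces to an elementary Markov chain argument.

The original statement needs a correction, because the messages can oscillate. We prove that from every positive initialization they approach a periodic trajectory exponentially fast, and that averaging over a period gives the Bethe partition function exponentially fast. All such runs converge if and only if the matrix is aperiodic, and they all converge to the given fixed point, up to rescaling, if and only if it is primitive.

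## I. Introduction

The partition function of a factor graph encodes many counting problems and is usually hard to compute. A common substitute is the Bethe partition function, obtained by minimizing the Bethe free energy function. Fixed points of the sum-product algorithm (SPA) are related to stationary points of this function [3], but in general the SPA need not converge, and a fixed point need not be a minimizer.

Vontobel [2] analyzed both questions for the factor graph of the matrix permanent. Huang and Vontobel [1] considered all bipartite graphs whose local functions come from multi-affine homogeneous real stable (MAHRS) polynomials. Their main result assumes a fixed point with positive messages and has two parts.

The first part [1, Theorem 22] says that this fixed point gives the Bethe partition function. Its proof constructs a convex-concave dual problem, using results of Straszak and Vishnoi [4], Anari and Oveis Gharan [5], and Güler [6]. The second part [1, Theorem 23] says that the SPA converges to this fixed point exponentially fast. Its proof obtains monotonicity of the updates from a theorem of Brändén [7], and then refers, without details, to the error analysis in [2, Appendix G-B]. We know of no other proof for this class of graphs.

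Under the same assumption, this paper contributes the following.

1) We obtain the first part from one inequality for relative entropy, without a dual problem (Theorem 5).
2) We show that the second part is false as literally stated (Example 6).
3) We bound each SPA iteration by two linear inequalities (Lemma 8). These give exponentially fast convergence whenever the SPA converges at all, an exact criterion for convergence from every positive initialization, and an exponentially accurate estimate of the Bethe partition function in all cases (Theorem 9).

The proofs of Theorems 5 and 9 start from the definition of stability. They use partial fractions, the AM–GM and Jensen inequalities, and the cyclic decomposition of a finite Markov chain. No result of [1], [2], or [4]–[7] is used.

Several ideas come from earlier work. Dividing by the fixed-point messages and following the extreme ratios is the method of [2]. The first inequality in Lemma 12 is a tangent-plane form of the known concavity of quotients of hyperbolic polynomials [8], [9], and the pair of inequalities parallels the bounds on operator means of Kubo and Ando [10]. Lemma 13 applies the entropic independence inequality of Anari et al. [11, Theorem 4] twice, and our proof follows theirs. Complementing the variables is a device also used in [1, Appendix E]. Rewriting a model in terms of fixed-point beliefs goes back to [12], and covariances describe the linearized SPA in [13]. Salez [14] proved convergence for a related class of negatively correlated local functions, which must be positive at the all-zero configuration and so exclude ours.

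Section II defines the factor graphs, Section III defines the Bethe partition function, and Section IV states the results. The proofs are in the appendices.

### A. Basic Notations and Definitions

Products, quotients, and inequalities of vectors are entrywise, $\mathbf 1$ is the all-one vector, and $\boldsymbol z^{\boldsymbol x}\triangleq\prod_e z(e)^{x(e)}$. We use $0\log0=0$ and $0^0=1$. The relative entropy of two probability mass functions (PMFs) is $D(\nu\|\mu)\triangleq\sum_{\boldsymbol x}\nu(\boldsymbol x)\log(\nu(\boldsymbol x)/\mu(\boldsymbol x))$, and its binary version is

$$D_2(\gamma\|b)\triangleq\gamma\log\frac{\gamma}{b}+(1-\gamma)\log\frac{1-\gamma}{1-b}.$$

A real polynomial is *stable* if it is nonzero whenever all its variables lie in $\mathcal H\triangleq\{s\in\mathbb C\mid \operatorname{Im}s>0\}$. A nonnegative square matrix is *stochastic* if its rows sum to one, and *primitive* if one of its powers has only positive entries.

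## II. Factor Graphs Based on MAHRS Polynomials

We work with the standard normal factor graphs (S-NFGs) of [1, Definition 3], in lighter notation.

**Definition 1.** The S-NFG $\mathsf N$ consists of the following objects.

1) A finite bipartite graph with left nodes $i\in\mathcal I$, right nodes $j\in\mathcal J$, and edge set $\mathcal E$. The set of edges at a node $a$ is denoted by $\partial a$. We discard isolated nodes, which contribute only constant factors.
2) For each node $a$, a local function $f_a:\{0,1\}^{\partial a}\to\mathbb R_{\ge0}$ such that the polynomial
$$h_a(\boldsymbol z)\triangleq\sum_{\boldsymbol x}f_a(\boldsymbol x)\,\boldsymbol z^{\boldsymbol x}$$
is homogeneous and stable.

For $e\in\partial a$ we write $h_a=h^0_{a,e}+z(e)\,h^1_{a,e}$, where $h^0_{a,e}$ and $h^1_{a,e}$ do not involve $z(e)$. A vector indexed by $\mathcal E$ is restricted to $\partial a$ when it is used at node $a$.

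## III. The Bethe Partition Function

**Definition 2.** The local marginal polytope $\mathcal L$ consists of the collections $\boldsymbol\beta=((\beta_a)_a,(\beta_e)_e)$ in which $\beta_a$ is a PMF on the support of $f_a$, and $\Pr_{\beta_a}[x(e)=1]=\beta_e$ for all $e\in\partial a$. The Bethe free energy function and the Bethe partition function are

$$F_{\mathrm B}(\boldsymbol\beta)\triangleq\sum_a\sum_{\boldsymbol x}\beta_a(\boldsymbol x)\log\frac{\beta_a(\boldsymbol x)}{f_a(\boldsymbol x)}-\sum_e\Bigl(\beta_e\log\beta_e+(1-\beta_e)\log(1-\beta_e)\Bigr),$$

$$Z_{\mathrm B}(\mathsf N)\triangleq\exp\Bigl(-\min_{\boldsymbol\beta\in\mathcal L}F_{\mathrm B}(\boldsymbol\beta)\Bigr).$$

## IV. Behavior of the Sum-Product Algorithm

We write $\boldsymbol u$ and $\boldsymbol v$ for the left-going and right-going inverse likelihood ratios, which are denoted by $\overleftarrow{\boldsymbol V}$ and $\overrightarrow{\boldsymbol V}$ in [1].

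**Definition 3.** For $e=(i,j)\in\mathcal E$, let

$$\Phi_{\mathrm l}(\boldsymbol u)(e)\triangleq\frac{h^1_{i,e}(\boldsymbol u)}{h^0_{i,e}(\boldsymbol u)},\qquad \Phi_{\mathrm r}(\boldsymbol v)(e)\triangleq\frac{h^1_{j,e}(\boldsymbol v)}{h^0_{j,e}(\boldsymbol v)}.$$

1) The SPA starts from $\boldsymbol u_0\in\mathbb R_{>0}^{\mathcal E}$ and sets $\boldsymbol v_t=\Phi_{\mathrm l}(\boldsymbol u_{t-1})$ and $\boldsymbol u_t=\Phi_{\mathrm r}(\boldsymbol v_t)$ for $t\ge1$.
2) The beliefs of a positive pair $(\boldsymbol u,\boldsymbol v)$ are
$$\beta_i(\boldsymbol x)=\frac{f_i(\boldsymbol x)\boldsymbol u^{\boldsymbol x}}{h_i(\boldsymbol u)},\qquad\beta_j(\boldsymbol x)=\frac{f_j(\boldsymbol x)\boldsymbol v^{\boldsymbol x}}{h_j(\boldsymbol v)},\qquad\beta_e=\frac{u(e)v(e)}{1+u(e)v(e)}.$$
The beliefs at iteration $t$ are those of $(\boldsymbol u_{t-1},\boldsymbol v_t)$.
3) The pseudo-dual function is
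$$F_{\mathrm B,\#}(\boldsymbol u,\boldsymbol v)\triangleq-\sum_i\log h_i(\boldsymbol u)-\sum_j\log h_j(\boldsymbol v)+\sum_e\log\bigl(1+u(e)v(e)\bigr).$$

The following is the hypothesis of [1, Theorems 22 and 23]. It remains in force for the rest of the paper.

**Assumption 4.** There is a positive fixed point, i.e., a pair $\boldsymbol u^*,\boldsymbol v^*\in\mathbb R_{>0}^{\mathcal E}$ with $\boldsymbol v^*=\Phi_{\mathrm l}(\boldsymbol u^*)$ and $\boldsymbol u^*=\Phi_{\mathrm r}(\boldsymbol v^*)$. We denote its beliefs by $\boldsymbol\beta^*$.

All the polynomials $h^0_{a,e}$ and $h^1_{a,e}$ are then nonzero, so $\Phi_{\mathrm l}$ and $\Phi_{\mathrm r}$ are smooth maps of the positive orthant into itself. At either endpoint $a$ of an edge $e$, the odds of $x(e)=1$ under $\beta_a^*$ equal $u^*(e)v^*(e)$. Hence $\boldsymbol\beta^*\in\mathcal L$ and $0<\beta_e^*<1$.

**Theorem 5.** Under Assumption 4, $\boldsymbol\beta^*$ minimizes $F_{\mathrm B}$ over $\mathcal L$, and

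$$Z_{\mathrm B}(\mathsf N)=\exp\bigl(-F_{\mathrm B,\#}(\boldsymbol u^*,\boldsymbol v^*)\bigr).$$

*Proof.* See Appendix B. ∎

By homogeneity, the *rescaling* $(c\boldsymbol u^*,\boldsymbol v^*/c)$ is a fixed point with the same beliefs for every $c>0$. Convergence to a given fixed point can therefore only be meant up to rescaling. Even this can fail.

**Example 6.** Take the complete bipartite graph with $\mathcal I=\mathcal J=\{1,2\}$, and let each $h_a$ be the sum of its two variables. Then $\boldsymbol u^*=\boldsymbol v^*=\mathbf 1$ is a fixed point, and $Z_{\mathrm B}(\mathsf N)=1$. The updates give $u_t(i,j)=u_{t-1}(3-i,3-j)$. If $u_0(1,j)=1$ and $u_0(2,j)=4$ for both $j$, then the two rows are exchanged in every iteration. The beliefs at the right nodes alternate between $(4/5,1/5)$ and $(1/5,4/5)$, and $\exp(-F_{\mathrm B,\#}(\boldsymbol u_t,\boldsymbol v_t))=16/25$ for all $t\ge1$.

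A single matrix controls both convergence and oscillation.

**Definition 7.** For each node $a$, let $K_a$ be the matrix indexed by $\partial a$ with zero diagonal and

$$K_a(e,e')\triangleq-\frac{\operatorname{Cov}(x(e),x(e'))}{\operatorname{Var}(x(e))},\qquad e\ne e', \tag{1}$$

where $\boldsymbol x$ has PMF $\beta_a^*$. Let $A$ and $B$ be the $\mathcal E\times\mathcal E$ block-diagonal matrices with blocks $(K_i)_{i\in\mathcal I}$ and $(K_j)_{j\in\mathcal J}$, respectively, and let $M\triangleq BA$.

**Lemma 8.** Under Assumption 4, the matrices $A$, $B$, and $M$ are stochastic and have the positive stationary vector $\pi(e)\triangleq\beta_e^*(1-\beta_e^*)$. For every positive initialization, the ratios $\boldsymbol y_t\triangleq\boldsymbol u_t/\boldsymbol u^*$ satisfy

$$\boldsymbol y_{t+1}\le M\boldsymbol y_t,\qquad \mathbf 1/\boldsymbol y_{t+1}\le M(\mathbf 1/\boldsymbol y_t). \tag{2}$$

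*Proof.* See Appendix C. ∎

A finite Markov chain with a positive stationary vector has no transient states. Its states therefore split into closed communicating classes, and these split into cyclic subclasses, which we call *cells*. By the standard theory [15, Chapters 1 and 4], there is a permutation $\sigma$ of the cells, of some order $d$, with the following properties.

- **(P1)** If $e$ lies in the cell $C$ and $M(e,e')>0$, then $e'\in\sigma(C)$.
- **(P2)** There are a positive multiple $k$ of $d$ and an $\varepsilon\in(0,1)$ such that $M^k(e,e')\ge\varepsilon$ whenever $e$ and $e'$ lie in the same cell.

The matrix $M$ is called *aperiodic* if $d=1$. It is primitive if and only if there is just one cell.

**Theorem 9.** Suppose that Assumption 4 holds, and let $\rho\triangleq(1-\varepsilon)^{1/k}<1$. Items 1–3 hold for every positive initialization, on which the implied constants may depend.

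1) The messages $(\boldsymbol u_t,\boldsymbol v_t)$ are within $O(\rho^t)$ of a positive SPA trajectory whose period divides $d$.
2) Let $\bar{\boldsymbol u}_t\triangleq(\boldsymbol u_t+\dots+\boldsymbol u_{t+d-1})/d$ and $\bar{\boldsymbol v}_t\triangleq\Phi_{\mathrm l}(\bar{\boldsymbol u}_t)$. Then $(\bar{\boldsymbol u}_t,\bar{\boldsymbol v}_t)$ converges to a positive fixed point with error $O(\rho^t)$, and
$$\exp\bigl(-F_{\mathrm B,\#}(\bar{\boldsymbol u}_t,\bar{\boldsymbol v}_t)\bigr)=Z_{\mathrm B}(\mathsf N)+O(\rho^t).$$
3) If $M$ is aperiodic, then the messages converge to a positive fixed point, the beliefs to a minimizer of $F_{\mathrm B}$, and $\exp(-F_{\mathrm B,\#}(\boldsymbol u_t,\boldsymbol v_t))$ to $Z_{\mathrm B}(\mathsf N)$, all with error $O(\rho^t)$. If $M$ is primitive, then the limiting fixed point is a rescaling of $(\boldsymbol u^*,\boldsymbol v^*)$.
4) Both conditions in Item 3 are necessary. If $M$ is not aperiodic, then some positive trajectory does not converge. If $M$ is not primitive, then some positive trajectory does not converge to a rescaling of $(\boldsymbol u^*,\boldsymbol v^*)$.

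*Proof.* See Appendix D. ∎

A convergent periodic sequence is constant, so Item 1 shows that every convergent run converges exponentially fast. Thus Theorem 9 gives the conclusion of [1, Theorem 23] in every case where that conclusion is true.

The next proposition is not needed for the theorems. It shows that primitivity can often be verified without knowing the fixed point.

**Proposition 10.** Suppose that Assumption 4 holds and that the graph is connected. If every $K_a$ is primitive, then so is $M$. This is the case if every node has degree at least three and every $h_a$ is an elementary symmetric polynomial in positively weighted variables.

*Proof.* See Appendix E. ∎

In particular, under Assumption 4, no averaging is needed for the permanents and weighted binary contingency tables of [1, Example 5] with at least three rows and three columns.

## References

[1] Y. Huang and P. O. Vontobel, "The Bethe partition function and the SPA for factor graphs based on homogeneous real stable polynomials," in *Proc. IEEE Int. Symp. Inf. Theory*, 2024. Numbering refers to the extended version with appendices.

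[2] P. O. Vontobel, "The Bethe permanent of a nonnegative matrix," *IEEE Trans. Inf. Theory*, vol. 59, no. 3, pp. 1866–1901, 2013.

[3] J. S. Yedidia, W. T. Freeman, and Y. Weiss, "Constructing free-energy approximations and generalized belief propagation algorithms," *IEEE Trans. Inf. Theory*, vol. 51, no. 7, pp. 2282–2312, 2005.

[4] D. Straszak and N. K. Vishnoi, "Belief propagation, Bethe approximation, and polynomials," *IEEE Trans. Inf. Theory*, vol. 65, no. 7, pp. 4353–4363, 2019.

[5] N. Anari and S. Oveis Gharan, "A generalization of permanent inequalities and applications in counting and optimization," *Adv. Math.*, vol. 383, 107657, 2021.

[6] O. Güler, "Hyperbolic polynomials and interior point methods for convex programming," *Math. Oper. Res.*, vol. 22, no. 2, pp. 350–377, 1997.

[7] P. Brändén, "Polynomials with the half-plane property and matroid theory," *Adv. Math.*, vol. 216, no. 1, pp. 302–320, 2007.

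[8] M. Marcus and L. Lopes, "Inequalities for symmetric functions and Hermitian matrices," *Canad. J. Math.*, vol. 9, pp. 305–312, 1957.

[9] H. H. Bauschke, O. Güler, A. S. Lewis, and H. S. Sendov, "Hyperbolic polynomials and convex analysis," *Canad. J. Math.*, vol. 53, no. 3, pp. 470–488, 2001.

[10] F. Kubo and T. Ando, "Means of positive linear operators," *Math. Ann.*, vol. 246, pp. 205–224, 1980.

[11] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong, "Entropic independence I: Modified log-Sobolev inequalities for fractionally log-concave distributions and high-temperature Ising models," arXiv:2106.04105, 2021.

[12] M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky, "Tree-based reparameterization framework for analysis of sum-product and related algorithms," *IEEE Trans. Inf. Theory*, vol. 49, no. 5, pp. 1120–1146, 2003.

[13] Y. Watanabe and K. Fukumizu, "Loopy belief propagation, Bethe free energy and graph zeta function," arXiv:1103.0605, 2011.

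[14] J. Salez, "The cavity method for counting spanning subgraphs subject to local constraints," arXiv:1103.3281, 2011.

[15] E. Seneta, *Non-negative Matrices and Markov Chains*, 2nd ed. New York: Springer, 1981.

## Appendix A: Two Inequalities for Real Stable Polynomials

Both inequalities are obtained by restricting to the line $\boldsymbol z+s\mathbf 1$ and then exchanging the roles of zero and one.

**Definition 11.** Let $\mathcal S$ be a nonempty finite set. We call a PMF $\mu$ on $\{0,1\}^{\mathcal S}$ *admissible* if $g(\boldsymbol z)\triangleq\sum_{\boldsymbol x}\mu(\boldsymbol x)\boldsymbol z^{\boldsymbol x}$ is stable and homogeneous, say of degree $r$, and all the marginals $b(e)\triangleq\Pr_\mu[x(e)=1]$ lie in $(0,1)$.

Positive scaling of the variables preserves stability, so each $\beta_a^*$ is admissible. If $\mu$ is admissible, then so is its *complement*, the PMF of $\mathbf 1-\boldsymbol x$. Indeed, its polynomial is $(-1)^r\boldsymbol z^{\mathbf 1}g(-\mathbf 1/\boldsymbol z)$, and $s\mapsto-1/s$ maps $\mathcal H$ to itself.

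**Lemma 12.** Let $\mu$ be admissible, and define $K$ from $\mu$ as in (1), with zero diagonal. Write $g=g_e^0+z(e)g_e^1$ and put

$$R_e(\boldsymbol z)\triangleq\frac{g_e^0(\boldsymbol z)/g_e^0(\mathbf 1)}{g_e^1(\boldsymbol z)/g_e^1(\mathbf 1)},\qquad \boldsymbol R\triangleq(R_e)_{e\in\mathcal S}.$$

Then $K$ is stochastic, and every positive vector $\boldsymbol z$ satisfies

$$\boldsymbol R(\boldsymbol z)\le K\boldsymbol z,\qquad\mathbf 1/\boldsymbol R(\boldsymbol z)\le K(\mathbf 1/\boldsymbol z). \tag{3}$$

*Proof.* The function $R_e$ is homogeneous of degree one, does not involve $z(e)$, and satisfies $R_e(\mathbf 1)=1$. For $e'\ne e$,

$$\frac{\partial R_e}{\partial z(e')}(\mathbf 1)=\mathbb E[x(e')\mid x(e)=0]-\mathbb E[x(e')\mid x(e)=1]=K(e,e').$$

Fix a positive $\boldsymbol z$. The real rational function $\varphi(s)\triangleq R_e(\boldsymbol z+s\mathbf 1)$ therefore satisfies

$$\varphi(s)=s\,R_e(\mathbf 1+\boldsymbol z/s)=s+(K\boldsymbol z)(e)+O(1/s),\qquad s\to\infty. \tag{4}$$

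Let $s\in\mathcal H$ with $g_e^1(\boldsymbol z+s\mathbf 1)\neq0$. Then $\operatorname{Im}\varphi(s)\ge0$. Otherwise, replacing coordinate $e$ of $\boldsymbol z+s\mathbf 1$ by the value of $-g_e^0/g_e^1$ at that point would give a zero of $g$ in $\mathcal H^{\mathcal S}$.

Near a pole $s_0$ we have $\varphi(s)\sim c\,(s-s_0)^{-\ell}$ with $c\ne0$ and $\ell\ge1$. The argument of this expression sweeps an angle $\ell\pi$ along a half circle around $s_0$, and $2\ell\pi$ along a full circle. Since $\operatorname{Im}\varphi\ge0$ on $\mathcal H$, there is no pole in $\mathcal H$, and every real pole has $\ell=1$ and $c<0$. By conjugation there is no pole below the real axis. There is none in $[0,\infty)$ either, because $g_e^1(\boldsymbol z+s\mathbf 1)>0$ there. In view of (4), the partial fraction expansion is

$$\varphi(s)=s+(K\boldsymbol z)(e)-\sum_n\frac{c_n}{s+\lambda_n},\qquad c_n,\lambda_n>0,$$

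where the sum may be empty. Setting $s=0$ gives the first inequality in (3).

The complement of $\mu$ has the same matrix $K$, and its function $R_e$ is $\boldsymbol z\mapsto1/R_e(\mathbf 1/\boldsymbol z)$. The first inequality for the complement, evaluated at $\mathbf 1/\boldsymbol z$, is thus the second inequality in (3).

Finally, $K\boldsymbol z\ge\boldsymbol R(\boldsymbol z)>0$ for all positive $\boldsymbol z$, so $K$ has no negative entry. Euler's identity for $R_e$ at $\mathbf 1$ gives $K\mathbf 1=\mathbf 1$. ∎

**Lemma 13.** Let $\mu$ be admissible, and let $\nu$ be any PMF on the support of $\mu$, with marginals $\gamma(e)$. Then

$$\sum_{e\in\mathcal S} D_2\bigl(\gamma(e)\,\|\,b(e)\bigr)\le2D(\nu\|\mu).$$

*Proof.* Put $\boldsymbol z\triangleq\boldsymbol\gamma/\boldsymbol b$. The polynomial $s\mapsto g(\boldsymbol z+s\mathbf 1)$ is monic of degree $r$. It has only real roots, by stability, and it is positive for $s>0$. Hence it equals $\prod_{n=1}^r(s+\lambda_n)$ with all $\lambda_n\ge0$. Comparing coefficients of $s^{r-1}$ gives

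$$\sum_n\lambda_n=\sum_eb(e)z(e)=\sum_e\gamma(e)=r.$$

The AM–GM inequality yields $g(\boldsymbol z)=\prod_n\lambda_n\le1$. By Jensen's inequality,

$$\sum_e\gamma(e)\log\frac{\gamma(e)}{b(e)}-D(\nu\|\mu)=\mathbb E_\nu\left[\log\frac{\mu(\boldsymbol x)\boldsymbol z^{\boldsymbol x}}{\nu(\boldsymbol x)}\right]\le\log g(\boldsymbol z)\le0.$$

Adding the same inequality for the complements of $\mu$ and $\nu$ proves the lemma. ∎

## Appendix B: Proof of Theorem 5

Let $\boldsymbol\beta\in\mathcal L$. The formula for $\beta_i^*$ in Definition 3 gives

$$\sum_{\boldsymbol x}\beta_i(\boldsymbol x)\log\frac{\beta_i(\boldsymbol x)}{f_i(\boldsymbol x)}=D(\beta_i\|\beta_i^*)-\log h_i(\boldsymbol u^*)+\sum_{e\in\partial i}\beta_e\log u^*(e).$$

The same identity holds at each right node, with $\boldsymbol v^*$ in place of $\boldsymbol u^*$. The formula for $\beta_e^*$ gives

$$\beta_e\log\beta_e+(1-\beta_e)\log(1-\beta_e)=D_2(\beta_e\|\beta_e^*)-\log\bigl(1+u^*(e)v^*(e)\bigr)+\beta_e\log\bigl(u^*(e)v^*(e)\bigr).$$

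Therefore

$$\begin{aligned}F_{\mathrm B}(\boldsymbol\beta)-F_{\mathrm B,\#}(\boldsymbol u^*,\boldsymbol v^*)&\overset{(a)}=\sum_aD(\beta_a\|\beta_a^*)-\sum_eD_2(\beta_e\|\beta_e^*)\\&\overset{(b)}=\sum_a\Bigl(D(\beta_a\|\beta_a^*)-\frac12\sum_{e\in\partial a}D_2(\beta_e\|\beta_e^*)\Bigr)\overset{(c)}\ge0,\end{aligned}$$

where step (a) substitutes these identities into Definition 2, step (b) uses that every edge has two endpoints, and step (c) is Lemma 13. At $\boldsymbol\beta=\boldsymbol\beta^*\in\mathcal L$ all the relative entropies vanish, so equality holds. ∎

## Appendix C: Proof of Lemma 8

By Lemma 12, $A$ and $B$ are stochastic. The variance of $x(e)$ equals $\pi(e)$ at both endpoints of $e$. By (1), both $\pi(e)A(e,e')$ and $\pi(e)B(e,e')$ are therefore symmetric in $e$ and $e'$. Summing over $e$ shows that $\pi$ is stationary for $A$ and $B$, and hence for the stochastic matrix $M=BA$.

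For $\mu=\beta_i^*$ we have $g(\boldsymbol z)=h_i(\boldsymbol u^*\cdot\boldsymbol z)/h_i(\boldsymbol u^*)$, and so

$$R_e(\boldsymbol z)=\frac{v^*(e)}{\Phi_{\mathrm l}(\boldsymbol u^*\cdot\boldsymbol z)(e)}.$$

Applying (3) at all left nodes with $\boldsymbol z=\boldsymbol y_t$ gives

$$\boldsymbol v^*/\boldsymbol v_{t+1}\le A\boldsymbol y_t,\qquad\boldsymbol v_{t+1}/\boldsymbol v^*\le A(\mathbf 1/\boldsymbol y_t).$$

In the same way, (3) at all right nodes with $\boldsymbol z=\boldsymbol v_{t+1}/\boldsymbol v^*$ gives

$$\mathbf 1/\boldsymbol y_{t+1}\le B(\boldsymbol v_{t+1}/\boldsymbol v^*),\qquad\boldsymbol y_{t+1}\le B(\boldsymbol v^*/\boldsymbol v_{t+1}).$$

Since $B$ is nonnegative, these inequalities combine to give (2). ∎

## Appendix D: Proof of Theorem 9

Iterating (2) gives, for all $n\ge0$,

$$\boldsymbol y_{t+n}\le M^n\boldsymbol y_t,\qquad\mathbf 1/\boldsymbol y_{t+n}\le M^n(\mathbf 1/\boldsymbol y_t). \tag{5}$$

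In particular, all entries of all $\boldsymbol y_t$ lie in $[\min\boldsymbol y_0,\max\boldsymbol y_0]$. The messages thus stay in a compact box in the positive orthant. Smooth functions are Lipschitz on such a box, so they preserve errors of order $O(\rho^t)$.

*Item 1.* Fix a cell $C$, and let $\alpha_t$ and $\omega_t$ be the smallest and largest entries of $\boldsymbol y_t$ on $C$. By (P1), the rows of $M^d$ and $M^k$ indexed by $C$ are PMFs on $C$. Hence (5) gives

$$[\alpha_{t+d},\omega_{t+d}]\subseteq[\alpha_t,\omega_t].$$

By (P2), each of these rows of $M^k$ puts weight at least $\varepsilon$ on an entry equal to $\alpha_t$. Thus $\omega_{t+k}\le(1-\varepsilon)\omega_t+\varepsilon\alpha_t$. Since $\alpha_{t+k}\ge\alpha_t$, we obtain

$$\omega_{t+k}-\alpha_{t+k}\le(1-\varepsilon)(\omega_t-\alpha_t).$$

Along each residue class of $t$ modulo $d$, the intervals are therefore nested and shrink to a point. Consequently $\hat{\boldsymbol y}_t\triangleq\lim_{n\to\infty}\boldsymbol y_{t+nd}$ exists. It is positive, constant on each cell, and $d$-periodic in $t$, and

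$$\|\boldsymbol y_t-\hat{\boldsymbol y}_t\|_\infty\le(1-\varepsilon)^{\lfloor t/k\rfloor}\bigl(\max\boldsymbol y_0-\min\boldsymbol y_0\bigr).$$

By continuity of the updates, the vectors $\boldsymbol u^*\cdot\hat{\boldsymbol y}_t$ are the left-going messages of an SPA trajectory. Applying $\Phi_{\mathrm l}$ gives the claim for the right-going messages.

*Item 2.* If a positive vector $\boldsymbol y$ is constant on each cell, then (P1) gives $M(\mathbf 1/\boldsymbol y)=\mathbf 1/(M\boldsymbol y)$. The upper and lower bounds in (2) then coincide, so

$$\text{one SPA iteration maps }\boldsymbol u^*\cdot\boldsymbol y\text{ to }\boldsymbol u^*\cdot(M\boldsymbol y). \tag{6}$$

In other words, the cell $C$ receives the value previously held by $\sigma(C)$.

In particular, $\hat{\boldsymbol y}_{t+1}=M\hat{\boldsymbol y}_t$. The average $\bar{\boldsymbol y}$ of $d$ consecutive vectors $\hat{\boldsymbol y}_t$ is thus constant on each cell and satisfies $M\bar{\boldsymbol y}=\bar{\boldsymbol y}$. By (6), $\boldsymbol u^*\cdot\bar{\boldsymbol y}$ and its image under $\Phi_{\mathrm l}$ form a positive fixed point. By Item 1, $(\bar{\boldsymbol u}_t,\bar{\boldsymbol v}_t)$ is within $O(\rho^t)$ of it. Theorem 5, applied to this fixed point, gives the estimate of $Z_{\mathrm B}(\mathsf N)$.

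*Item 3.* If $d=1$, then the trajectory in Item 1 is a positive fixed point, and Theorem 5 applies to it. If there is only one cell, then $\hat{\boldsymbol y}_t=c\mathbf 1$ for some $c>0$, so this fixed point is $(c\boldsymbol u^*,\boldsymbol v^*/c)$.

*Item 4.* Choose $\boldsymbol y_0$ constant on each cell, with different positive values on different cells. By (6), the trajectory has least period $d$, so it does not converge if $d>1$. If there are at least two cells, then $\max\boldsymbol y_t/\min\boldsymbol y_t$ is a constant greater than one, so $\boldsymbol y_t$ does not tend to a multiple of $\mathbf 1$. ∎

## Appendix E: Proof of Proposition 10

Use the inner product with norm $\|\boldsymbol y\|^2=\sum_e\pi(e)y(e)^2$. By Appendix C, $A$ is self-adjoint. If its blocks are primitive, then the Perron–Frobenius theorem shows that its eigenvalues lie in $(-1,1]$, and that its fixed vectors are those that are constant on each $\partial i$. Hence $\|A\boldsymbol y\|\le\|\boldsymbol y\|$, with equality only for these vectors. The same holds for $B$ and the sets $\partial j$.

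Let $\boldsymbol y$ be the indicator vector of a cell. Then $M^d\boldsymbol y=\boldsymbol y$, so equality holds throughout

$$\|\boldsymbol y\|=\|M^d\boldsymbol y\|\le\|BA\boldsymbol y\|\le\|A\boldsymbol y\|\le\|\boldsymbol y\|.$$

It follows that $A\boldsymbol y=\boldsymbol y$, and then that $B\boldsymbol y=\boldsymbol y$. Thus $\boldsymbol y$ is constant on every $\partial a$. Since the graph is connected, $\boldsymbol y=\mathbf 1$, and there is only one cell.

Now let $h_a$ be the elementary symmetric polynomial of degree $r$ in positively weighted variables, with $|\partial a|\ge3$. Assumption 4 forces $1\le r\le|\partial a|-1$. For some positive $\boldsymbol w$, the PMF $\beta_a^*$ is proportional to $\boldsymbol w^{\boldsymbol x}$ on the vectors of Hamming weight $r$. For $e\ne e'$, let $E_n$ be the $n$-th elementary symmetric polynomial of the entries of $\boldsymbol w$ outside $\{e,e'\}$, with $E_n=0$ for $n<0$ or $n>|\partial a|-2$. Then

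$$-\operatorname{Cov}(x(e),x(e'))\ \text{ is a positive multiple of }\ E_{r-1}^2-E_{r-2}E_r.$$

This quantity is positive: directly if $E_{r-2}E_r=0$, and by Newton's inequalities otherwise. So $K_a$ has size at least three and positive off-diagonal entries. All entries of $K_a^2$ are then positive, and $K_a$ is primitive. ∎
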